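# How long can the inner loop be? Sharp stability thresholds for variance-reduced generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DVRSFBF, the double-loop stochastic forward-backward-forward scheme of Tao et al. for risk-neutral generalized Nash games, and ask how many inner steps one mini-batch can support. Let $K$ be the number of inner steps, $\alpha$ the step size and $L$ the mean-square Lipschitz constant. The scheme converges almost surely on every monotone inclusion if and only if $\alpha L<\tan\frac{\pi}{2K+2}$. For $K=1$ this is Tseng's condition, and as $K\to\infty$ it becomes $K\alpha L<\pi/2$. In games the backward operator is a subdifferential, and the limiting threshold rises to exactly $\sqrt3$. We also find the limiting stability region for games in terms of separate Lipschitz constants for the mean and the noise. Without noise its threshold is $1.8955\ldots$, the positive root of $\lambda=2\sin\lambda$. As a consequence, the sample complexity of the scheme improves from $\mathcal O(\epsilon^{-3})$ to $\mathcal O(\epsilon^{-2})$ without assuming bounded iterates, while a stable inner loop can reduce the number of mini-batches only by a constant factor.

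**Index Terms.** Stochastic generalized Nash equilibrium, variance reduction, operator splitting, stability.

## I. Introduction

In a stochastic generalized Nash equilibrium problem (SGNEP), agents minimize expected costs under shared constraints. Its variational equilibria correspond to zeros of a sum of two monotone operators, which can be split over a communication network [2]. The single-valued operator is generally not cocoercive. Tseng's forward-backward-forward (FBF) method [3] is therefore a natural template, and its mini-batch versions converge almost surely [4], [5].

Mini-batches are expensive. Following the stochastic variance-reduced gradient (SVRG) method [6], Tao et al. [1] compute one mini-batch at a snapshot point and reuse it for $K$ single-sample FBF steps. The benefit of their scheme, DVRSFBF, depends on how large $K$ can be for a given step size.

We summarize what is known. Forward-backward SVRG converges under strong monotonicity [7]. The closest work for merely monotone problems is that of Alacaoglu and Malitsky [8]. Their variance-reduced FBF method pulls each iterate toward the snapshot with a weight $\beta>0$ and converges for $\alpha L<\sqrt\beta$. DVRSFBF has no such pull, and the condition is empty at $\beta=0$. The reflected method of [9] needs no pull and converges for steps of order $p/L$, where $p$ is the probability of refreshing the snapshot. Other algorithms attain sample complexity $\mathcal O(\epsilon^{-2})$ for the gap [10], [11] and, with anchoring, for the residual [12]. Shehu [13] recently proved that the step bound of deterministic forward-reflected-backward splitting is sharp.

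For DVRSFBF itself, two gaps remain. First, [1] proves convergence of the iterates when the primal-dual operator is strongly monotone, which shared constraints rule out (Remark 1). Second, its monotone analysis ties the step to the horizon and assumes that the iterates stay in a fixed ball. To our knowledge, it has not been asked which pairs $(\alpha,K)$ make the scheme stable.

**Contributions.** We show that DVRSFBF

- converges almost surely on all monotone inclusions exactly when $\alpha L<\tan\frac{\pi}{2K+2}$ (Theorem 1);
- has a strictly larger stability region on games, which we determine up to its boundary as $K\to\infty$ (Theorems 2 and 3);
- has sample complexity $\mathcal O(\epsilon^{-2})$, but needs order $L/\epsilon$ snapshots however large $K$ is (Proposition 1 and Remark 3).

**Table I. Step-size conditions for convergence of the iterates**

| Paper | Snapshot reused | Pull | Problem class | Condition |
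|---|---|---|---|---|
| [3] | No | No | Monotone | $\alpha L<1$ |
| [8] | Yes | Yes | Monotone | $\alpha L<\sqrt\beta$ |
| [9] | Yes | No | Monotone | $\alpha L=\mathcal O(p)$ |
| [1] | Yes | No | $\mu$-strongly monotone | $\alpha L=\mathcal O(\mu/L)$ |
| This work | Yes | No | Monotone | $\alpha L<\tan\frac{\pi}{2K+2}$, sharp for each $K$ |
| This work | Yes | No | Monotone games | $K\alpha L<\sqrt3$, sharp as $K\to\infty$ |

The first threshold comes from a discrete Wirtinger inequality of the type in [14]. Wirtinger's inequality was used earlier to bound periods of Lipschitz dynamics [15]. The matching example uses two equal rotations, as does [13]. For games, we show that a long epoch which dissipates little is close to a screw line in the sense of [16], and that the constraint force along such a line is effectively constant.

### A. Preliminaries

We write $\mathrm J_{\alpha\mathbb T}=(\mathrm{Id}+\alpha\mathbb T)^{-1}$ for the resolvent of a maximally monotone operator $\mathbb T$. It is nonexpansive. The set of zeros of an operator is denoted by $\mathsf{Zer}$, and $C$ is an absolute constant that may change between lines. We use two classical results.

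*Robbins–Siegmund lemma* [17]. Let $X_t,Y_t$ be nonnegative and adapted, with $\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+b_t)X_t-Y_t+b_t'$ for summable $b_t,b_t'\ge0$. Then almost surely $X_t$ converges and $\sum_tY_t<\infty$.

*Krein's theorem* [18]. Let $g$ be real, even and continuous on $[-1,1]$, with $g(0)=1$. If the kernel $g(s-r)$ is positive semidefinite on $[0,1]$, then $g(s)=\int\cos(\omega s)\,d\mu(\omega)$ for a probability measure $\mu$ on $[0,\infty)$.

### B. Motivating example

For the noise-free zero-sum game with payoff $u_1u_2$, the pseudogradient is a quarter turn of the plane. In complex notation, one epoch multiplies the state by $M=(1-i\alpha)^{K+1}+i\alpha$. With $\alpha=\lambda/K$,
$$|M|^2=1+\frac{\lambda(\lambda-2\sin\lambda)}{K}+\mathcal O(K^{-2}).$$
Thus a long inner loop can be unstable even with exact gradients and a very small step. We determine how much worse nonlinearity, constraints and sampling can make this.

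## II. Stochastic Generalized Nash Equilibrium Problems

### A. Game formulation

Player $i\in\{1,\dots,N\}$ minimizes $f_i(u_i,\mathbf u_{-i})+g_i(u_i)$ over $u_i$, subject to $\sum_j(A_ju_j-b_j)\le0$. The function $f_i$ is convex and differentiable in $u_i$, and $g_i$ is proper, closed and convex. The pseudogradient $F=\mathrm{col}(\nabla_{u_i}f_i)$ is monotone. A variational equilibrium is an equilibrium at which all players have the same multiplier for the shared constraint.

### B. Stochastic game setup

The players are risk neutral: $f_i(\mathbf u)=\mathbb E[\tilde f_i(\mathbf u,\xi)]$. They have an unbiased sampled pseudogradient $\tilde F(\mathbf u,\xi)$ and may evaluate one sample at two points. The sample space is arbitrary.

## III. The Distributed Variance-Reduced Scheme

### A. Distributed splitting

Following [1], [2], give each player a local multiplier $y_i$ and an auxiliary variable $p_i$. Let $\bar{\mathbf L}$ be the tensorized Laplacian of a connected undirected graph, $\mathbf A=\mathrm{diag}(A_i)$ and $\bar b=\mathrm{col}(b_i)$. For $x=(\mathbf u,p,y)$, set
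$$V(x)=\begin{bmatrix}F(\mathbf u)+\mathbf A^\top y\\ \bar{\mathbf L}y\\ \bar b+\bar{\mathbf L}(y-p)-\mathbf A\mathbf u\end{bmatrix},\qquad \mathbb T=\partial H,\qquad H(x)=\sum_ig_i(u_i)+\iota_{\{y\ge0\}},$$
where $\iota$ is the convex indicator. Zeros of $V+\mathbb T$ give variational equilibria [2]. Replacing $F$ by $\tilde F$ defines $\tilde V$.

**Remark 1.** If $x$ and $x'$ differ only in $p$, then $\langle V(x)-V(x'),x-x'\rangle=0$. So $V$ is not strongly monotone, even when $F$ is.

### B. Algorithm

In epoch $t$, let $\bar V_t$ be the average of $S_t$ samples of $\tilde V(x^t,\cdot)$. Starting from $z_0=x^t$, DVRSFBF performs, for $k=1,\dots,K$,
$$q_k=\mathrm J_{\alpha\mathbb T}(z_{k-1}-\alpha\bar V_t),\qquad z_k=q_k-\alpha\big(\tilde V(q_k,\xi_k)-\tilde V(x^t,\xi_k)\big),\tag{1}$$
and sets $x^{t+1}=z_K$. Our $q_k$ is $z_{k-1/2}$ in [1]. We allow $S_t=\infty$, meaning $\bar V_t=V(x^t)$.

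**Remark 2.** In [1], $\alpha$ is a diagonal matrix $\Phi^{-1}$ of local steps. That scheme is (1) with unit step for $\Phi^{-1}\tilde V$ and $\Phi^{-1}\mathbb T$, in the inner product $\langle\Phi\,\cdot,\cdot\rangle$. Our sufficient conditions therefore apply to it with $\alpha=\lambda_{\max}(\Phi^{-1})$.

## IV. Convergence Analysis

### A. Background and assumptions

**Assumption 1.**

(a) $V:\mathbb R^n\to\mathbb R^n$ is monotone, $\mathbb T$ is maximally monotone, and $\mathsf{Zer}(V+\mathbb T)\neq\emptyset$.

(b) $\tilde V$ is measurable, $\tilde V(x,\xi)$ is square integrable with mean $V(x)$, and $\mathbb E\|\tilde V(x,\xi)-\tilde V(x',\xi)\|^2\le L^2\|x-x'\|^2$.

(c) All samples are i.i.d., and $x^0$ is deterministic.

This assumption is in force throughout. The next one holds for the games above and is imposed only where stated.

**Assumption 2.** $\mathbb T=\partial H$ for a proper closed convex function $H$.

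Let $\ell$ be the Lipschitz constant of $V$, and $\sigma$ the mean-square Lipschitz constant of $\tilde V-V$. Taking all three constants minimal gives $\max\{\ell,\sigma\}\le L\le\sqrt{\ell^2+\sigma^2}$. Put
$$\tau=K\alpha,\qquad a=\alpha L,\qquad c=\sqrt{1+a^2}.$$
Each of our convergence conditions implies $Ka\le2$, and we assume this in the lemmas. Then $c^{2K}\le e^{4/K}$ and $c^{K-1}<2$.

To study one epoch, condition on the past $\mathcal F_t$. Write $x=x^t$, $x^+=x^{t+1}$ and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. With $q_0=x$, define
$$w_k=q_k-x,\quad d_k=q_k-z_{k-1},\quad e_k=q_k-z_k,\quad n_k=e_k-\alpha(V(q_k)-V(x)).$$
Let $\varepsilon=\bar V_t-V(x)$ and $\eta=\tau\|\varepsilon\|_2$. The $n_k$ are martingale differences, and $\|n_k\|_2\le\|e_k\|_2\le a\|w_k\|_2$. By (1), there are $v_k\in\mathbb T(q_k)$ such that
$$w_k=w_{k-1}-e_{k-1}+d_k,\qquad d_k=-\alpha(\bar V_t+v_k),\tag{2}$$
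$$q_{k+1}=\mathrm J_{\alpha\mathbb T}\big(q_k-\alpha V(q_k)-n_k-\alpha\varepsilon\big).\tag{3}$$
So an epoch consists of $K$ noisy forward-backward steps followed by a single Tseng correction.

Expanding the square and using monotonicity gives, for any pair $(q,q')$ independent of $\xi$,
$$\|q-q'-\alpha(\tilde V(q,\xi)-\tilde V(q',\xi))\|_2\le c\,\|q-q'\|_2.\tag{4}$$
Likewise, $\mathrm{Id}-\alpha V$ and $R=\mathrm J_{\alpha\mathbb T}(\mathrm{Id}-\alpha V)$ are $c$-Lipschitz. The fixed points of $R$ are the zeros of $V+\mathbb T$. Finally, set
$$W=\frac1K\sum_{k=1}^K\|w_k\|_2^2,\qquad Q=K\sum_{k=1}^K\big(\|e_k\|_2^2-\|d_k\|_2^2\big),\qquad \Psi(x)=\frac1K\sum_{k=1}^K\|R^kx-x\|^2 .$$
Note that $Q\le4W$.

**Lemma 1.** For every zero $x^*$, $\ \mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2+Q/K+4\eta^2$.

*Proof.* Since $z_k=q_k-e_k$ and $z_{k-1}=q_k-d_k$, every point $x'$ satisfies
$$\|z_k-x'\|^2=\|z_{k-1}-x'\|^2+\|e_k\|^2-\|d_k\|^2-2\langle\alpha(V(q_k)+v_k)+n_k+\alpha\varepsilon,\ q_k-x'\rangle.\tag{5}$$
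For $x'=x^*$, monotonicity gives $\langle V(q_k)+v_k,q_k-x^*\rangle\ge0$. The term with $n_k$ has mean zero.

Let $q_k^\circ$ be the iterates obtained with the same inner samples and $\varepsilon=0$. They are independent of $\varepsilon$. By (4), $\|q_{k+1}-q^\circ_{k+1}\|_2\le c\|q_k-q_k^\circ\|_2+\alpha\|\varepsilon\|_2$, so $\|q_k-q_k^\circ\|_2\le2k\alpha\|\varepsilon\|_2$. Hence, for deterministic $x'$,
$$\Big|2\alpha\sum_k\mathbb E\langle\varepsilon,q_k-x'\rangle\Big|=\Big|2\alpha\sum_k\mathbb E\langle\varepsilon,q_k-q_k^\circ\rangle\Big|\le4\eta^2.\tag{6}$$
Summing (5) completes the proof. ∎

**Lemma 2.** Suppose there are $\gamma\ge0$ and $\kappa,B>0$ such that, for every zero $x^*$ and in every epoch, the function $\mathcal E(x)=\|x-x^*\|^2+\gamma\Psi(x)/K$ satisfies
$$\mathbb E\,\mathcal E(x^+)\le\mathcal E(x)-\kappa W/K+B\eta^2.\tag{7}$$
If $\sum_t1/S_t<\infty$, then $x^t$ converges almost surely to a zero of $V+\mathbb T$.

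*Proof.* Let $\nu^2=\mathbb E\|\tilde V(x^*,\xi)-V(x^*)\|^2$. Then
$$\eta_t^2\le\tau^2(\nu+L\|x^t-x^*\|)^2/S_t\le\big(2\tau^2\nu^2+8\mathcal E(x^t)\big)/S_t.\tag{8}$$
By the Robbins–Siegmund lemma, almost surely $\mathcal E(x^t)$ converges and $W_t\to0$. Thus $\{x^t\}$ is bounded and $\eta_t\to0$. From (3) with $k=0$,
$$\|Rx^t-x^t\|\le\sqrt{KW_t}+\eta_t\to0 .$$
Therefore every cluster point is a zero, $\Psi(x^t)\to0$, and $\|x^t-x^*\|$ converges. Almost surely the last property holds for a countable dense set of zeros, and hence for all zeros. Applying it to a cluster point proves the claim. ∎

### B. Convergence analysis for monotone inclusions

Set $\psi=\frac{\pi}{2K+2}$, $a_K=\tan\psi$ and $c_K=1/\cos\psi$. From $\sin\psi<\psi$ and $\cos\psi\ge1-2\psi/\pi$ we get $Ka_K<\pi/2$. Also $Ka_K\ge K\psi\ge\pi/4$.

**Lemma 3.** If $s_0=0$ and $s_1,\dots,s_K$ are real, then $\sum_{k=1}^K(s_k-c_Ks_{k-1})^2\ge a_K^2\sum_{k=1}^Ks_k^2$.

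*Proof.* Since $c_K^2=1+a_K^2$, the difference of the two sides is
$$2\sum_{k<K}s_k^2+(2-c_K^2)s_K^2-2c_K\sum_{1\le k<K}s_ks_{k+1}.$$
Let $b_k=\sin k\psi$, and use $2s_ks_{k+1}\le\frac{b_{k+1}}{b_k}s_k^2+\frac{b_k}{b_{k+1}}s_{k+1}^2$. In the resulting lower bound, the coefficient of $s_k^2$ for $k<K$ is $2-c_K(b_{k+1}+b_{k-1})/b_k=0$. Since $b_K=\cos\psi$ and $b_{K-1}=\cos2\psi$, the coefficient of $s_K^2$ is $2-(1+\cos2\psi)/\cos^2\psi=0$. ∎

**Theorem 1 (Exact threshold).** Let $K\ge1$ and $\sum_t1/S_t<\infty$.

(a) If $\alpha L<a_K$, then $x^t$ converges almost surely to a zero of $V+\mathbb T$.

(b) There is a noise-free linear problem in the plane with $\alpha L=a_K$ on which $x^{t+1}=-x^t$. There are also such problems, with $\alpha L>a_K$ arbitrarily close to $a_K$, on which $\|x^t\|\to\infty$ for every $x^0\ne0$.

*Proof.* (a) By (2), and by (4) applied to the pair $(q_{k-1},x)$,
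$$\|w_k\|_2\le c_K\|w_{k-1}\|_2+\|d_k\|_2 .$$
Define $s_0=0$ and $s_k=c_Ks_{k-1}+\|d_k\|_2$. Then $\|w_k\|_2\le s_k$, and Lemma 3 gives $\sum_k\|d_k\|_2^2\ge a_K^2KW$. Hence $Q\le-K^2(a_K^2-a^2)W$. By Lemma 1, (7) holds with $\gamma=0$, $B=4$ and $\kappa=\frac12(1-a^2/a_K^2)$. Apply Lemma 2.

(b) Identify $\mathbb R^2$ with $\mathbb C$, and let both $\alpha V$ and $\alpha\mathbb T$ be multiplication by $i\tan\phi$. The only zero is the origin, and $R=e^{-2i\phi}$. One epoch multiplies the state by
$$M=(1-i\tan\phi)e^{-2iK\phi}+i\tan\phi=\frac{e^{-i(2K+1)\phi}+i\sin\phi}{\cos\phi}.$$
At $\phi=\psi$ we have $(2K+1)\phi=\pi-\psi$, so $M=-1$. Moreover,
$$|M|^2-1=\frac{2\sin\phi\,\big(\sin\phi-\sin(2K+1)\phi\big)}{\cos^2\phi},$$
which is positive for $\phi$ slightly larger than $\psi$. ∎

### C. Convergence analysis for monotone games

The backward operator in Theorem 1(b) is not a subdifferential. We now show that games admit longer epochs. Define
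$$m(s)=2\sum_{j\ge0}\frac{(-s)^j}{(2j+3)!},\qquad \Gamma(\lambda,\rho)=(\lambda^2+\rho^2)\,m(\lambda^2)=\frac{2(\lambda^2+\rho^2)(\lambda-\sin\lambda)}{\lambda^3}.$$
We consider either of two conditions, with constants fixed independently of $K$:

- **(C1)** $K\alpha L\le\theta$, where $\theta<\sqrt3$;
- **(C2)** $K\alpha\ell\le\lambda$ and $K\alpha\sigma\le\rho$, where $\Gamma(\lambda,\rho)<1$.

**Lemma 4.** If $\Gamma(\lambda,\rho)<1$, then $\lambda^2+\rho^2<4$. Moreover, $\int\Gamma(\omega,\rho)\,d\mu(\omega)\le\Gamma(\lambda,\rho)$ for every probability measure $\mu$ on $[0,\infty)$ with $\int\omega^2d\mu\le\lambda^2$.

*Proof.* On $[0,9]$ the series for $m$, $m'$ and $m''$ alternate with decreasing terms. Hence
$$m\ge\tfrac13-\tfrac s{60},\qquad-\tfrac1{60}\le m'\le-\tfrac1{60}+\tfrac s{1260},\qquad m''\le\tfrac1{1260}.\tag{9}$$
Let $h(s)=(s+r)m(s)$ with $0\le r\le3$. Then
$$h'\ge\tfrac13-\tfrac{2s+3}{60}\ge\tfrac3{20}\ \text{ on }[0,4],\qquad h''\le-\tfrac1{30}+\tfrac{3s+3}{1260}<0\ \text{ on }[0,9].$$
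For $s=\omega^2\ge9$,
$$h'(s)=\frac{\sin\omega-\omega\cos\omega}{\omega^3}+r\,\frac{3\sin\omega-2\omega-\omega\cos\omega}{\omega^5}\le\frac{1+\omega}{\omega^3}\le\frac4{27}<\frac3{20}.$$
So the tangent to $h$ at any point of $[0,4]$ has positive slope and lies above $h$ on $[0,\infty)$.

If $\lambda\ge2$, then $\Gamma\ge2-2/\lambda\ge1$. Thus $\lambda<2$, and (9) gives $\lambda^2+\rho^2<15/4$. Also $\rho^2<3$, because $\Gamma(\lambda,\sqrt3)\ge\Gamma(0,\sqrt3)=1$. Now take $r=\rho^2$ and integrate the tangent inequality at $\lambda^2$. ∎

Next we compare an epoch with the deterministic orbit $\hat w_k=R^kx-x$.

**Lemma 5.** Let $\zeta=\sqrt{W/K}+\eta$. Each of
$$\max_{k\le K}\|w_k-\hat w_k\|_2,\qquad \|x^+-R^Kx\|_2,\qquad \big|\sqrt W-\sqrt{\Psi(x)}\big|$$
is at most $C\zeta$.

*Proof.* Put $r_k=\|w_k-\hat w_k\|_2$. By (3) and the martingale property of $n_k$,
$$r_{k+1}\le(c^2r_k^2+a^2\|w_k\|_2^2)^{1/2}+\eta/K.$$
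Induction gives $r_k\le c^k\big[(a^2\sum_{j<k}\|w_j\|_2^2)^{1/2}+k\eta/K\big]\le C\zeta$, since $a^2K\le4/K$. The other two bounds follow from $\|e_K\|_2\le a\sqrt{KW}\le2\zeta$ and the triangle inequality. ∎

Define the dissipation
$$\Delta=c^{2K}\Psi(x)-\Psi(R^Kx).$$
It is nonnegative because $R$ is $c$-Lipschitz. The main lemma states that $Q$ is negative unless the dissipation or the snapshot error is large.

**Lemma 6.** Let Assumption 2 and (C1) or (C2) hold. There are $\delta>0$ and $K_1$, depending only on the constants in that condition, such that for $K\ge K_1$,
$$\Delta+\eta^2\le\delta W\quad\Longrightarrow\quad Q\le-\delta W.$$

*Proof.* Suppose not. Any violation has $W>0$, and rescaling the problem leaves $L,\ell,\sigma$ unchanged. We thus obtain a sequence of problems and epochs, possibly in different dimensions, with
$$K\to\infty,\qquad W=1,\qquad\Delta\to0,\qquad\eta\to0,\qquad\liminf Q\ge0.$$
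Along this sequence $\zeta\to0$ and $K\sum_k\|d_k\|_2^2\le4+o(1)$.

*Step 1: a limiting curve.* For $s\in[0,1]$ and $k=\lceil Ks\rceil$, with $d_0=0$, set
$$\mathsf w(s)=\hat w_k,\qquad\mathsf e(s)=\tau\big(V(R^kx)-V(x)\big),\qquad\mathsf d(s)=K\,\mathbb Ed_k.$$
These functions are bounded in $L^2$. Take expectations in (2), sum, and use Lemma 5. This gives, uniformly in $s$,
$$\mathsf w(s)=\int_0^s(\mathsf d-\mathsf e)+o(1).$$
Therefore $\|\mathsf w(s)-\mathsf w(r)\|\le C|s-r|^{1/2}+o(1)$. The same holds for $\mathsf e$, because $\tau V$ is $2$-Lipschitz.

List the values of $\mathsf w$ and $\mathsf e$ at rational times in a fixed order. By Gram–Schmidt, embed each ambient space isometrically in the Hilbert space of square-summable sequences so that the $j$th listed vector uses only the first $j$ coordinates. By diagonal extraction and the preceding estimate, along a subsequence $\mathsf w$ and $\mathsf e$ converge uniformly to continuous functions $w$ and $e$. We may also assume that $\mathsf d$ converges weakly in $L^2$ to some $d$. Then
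$$w(s)=\int_0^s(d-e),\qquad e(0)=0,\qquad\int_0^1\|w\|^2=1,\qquad\langle e(s)-e(r),w(s)-w(r)\rangle\ge0,$$
and, by weak lower semicontinuity,
$$\liminf K\sum_k\|d_k\|_2^2\ge\int_0^1\|d\|^2.\tag{10}$$

*Step 2: distances depend only on the time lag.* The quantity $\Delta$ is the average over $j=1,\dots,K$ of the nonnegative terms $c^{2K}\|\hat w_j\|^2-\|\hat w_{K+j}-\hat w_K\|^2$. For $0\le i\le K$, the $j$th term is at least
$$c^{2K}\|\hat w_j\|^2-c^{2(K-i)}\|\hat w_{i+j}-\hat w_i\|^2\ge0.$$
Sum over $j\le K-i$, divide by $K$, and let $i/K\to s$. Since $\Delta\to0$ and $c^{2K}\to1$, continuity gives
$$\|w(s+h)-w(s)\|=\|w(h)\|\qquad(0\le s\le s+h\le1).\tag{11}$$

*Step 3: the constraint force is effectively constant.* Adding three subgradient inequalities for $H$ and using (2) gives, on every sample path,
$$\langle d_i,w_j-w_i\rangle+\langle d_j,w_k-w_j\rangle+\langle d_k,w_i-w_k\rangle\ge0.$$
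Multiply by $K$, take expectations, and replace each $w$ by $\hat w$. By Lemma 5, the absolute error averaged over $(i,j,k)$ is $\mathcal O(\zeta)$. Integrating over boxes in $[0,1]^3$ and passing to the limit yields
$$\langle d(r),w(s)-w(r)\rangle+\langle d(s),w(t)-w(s)\rangle+\langle d(t),w(r)-w(t)\rangle\ge0\tag{12}$$
for all $r,s,t$ in the set $E\subset(0,1)$ of Lebesgue points of $d$.

On $E$ we have $w'=d-e$. By (11), $\|w(s+h)-w(r+h)\|^2$ does not depend on $h$. Differentiating at $h=0$ gives
$$\langle d(s)-d(r),w(s)-w(r)\rangle=\langle e(s)-e(r),w(s)-w(r)\rangle\ge0.$$
Taking $t=r$ in (12) gives the opposite inequality, so the left side vanishes. Consequently (12) reduces to
$$\langle d(r)-d(t),w(s)-w(r)\rangle\ge0.$$
Exchanging $r$ and $t$ gives a second nonnegative quantity. The two add up to $\langle d(r)-d(t),w(t)-w(r)\rangle=0$, so both vanish. Thus $\langle d(r)-d(t),w(s)\rangle$ is constant in $s$, and it equals zero because $w(0)=0$.

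Let $P$ be the orthogonal projection onto the closed span of $w([0,1])$. We have shown that $Pd$ equals a constant vector $U$ almost everywhere. Since $Pw'=w'$, it follows that $w'=U-Pe$ and $d-Pd=e-Pe$. Hence $w$ is $C^1$, $w'(0)=U$, and
$$\|e\|^2-\|d\|^2=\|U-w'\|^2-\|U\|^2\quad\text{a.e.}\tag{13}$$
By (11), $\|w'\|\equiv\|U\|$. So $\|w(s)\|\le s\|U\|$, and $\int\|w\|^2=1$ forces $\|U\|^2\ge3$.

*Step 4: contradiction.* Under (C1), $K\sum_k\|e_k\|_2^2\le\theta^2$. Then (10) gives $\limsup Q\le\theta^2-\|U\|^2<0$, a contradiction.

Under (C2), splitting $e_k$ into its conditional mean and $n_k$, and using Lemma 5, gives $\limsup K\sum_k\|e_k\|_2^2\le\int\|e\|^2+\rho^2$. By (10) and (13),
$$\limsup Q\le\int_0^1\big(\|U-w'\|^2+\rho^2\|w\|^2\big)-\|U\|^2.\tag{14}$$
Polarizing (11) shows that $\langle w'(s),w'(r)\rangle$ depends only on $|s-r|$. By Krein's theorem it equals $\|U\|^2\int\cos\omega(s-r)\,d\mu(\omega)$ for a probability measure $\mu$. Therefore
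$$\|U-w'(s)\|^2=\|U\|^2\!\int2(1-\cos\omega s)\,d\mu,\qquad\|w(s)\|^2=\|U\|^2\!\int\frac{2(1-\cos\omega s)}{\omega^2}\,d\mu,$$
where the last integrand is $s^2$ at $\omega=0$.

We also have $\|U-w'(s)\|\le\|e(s)\|\le\lambda\|w(s)\|\le\lambda s\|U\|$. Fatou's lemma as $s\downarrow0$ gives $\int\omega^2d\mu\le\lambda^2$. Since $\int_0^12(1-\cos\omega s)\,ds=\omega^2m(\omega^2)$, the right side of (14) equals
$$\|U\|^2\Big(\int\Gamma(\omega,\rho)\,d\mu-1\Big).$$
This is negative by Lemma 4, again a contradiction. ∎

**Theorem 2 (Almost sure convergence for games).** Fix the constants in (C1) or (C2). There is $K_0$, depending only on them, with the following property. If Assumption 2 and that condition hold, $K\ge K_0$ and $\sum_t1/S_t<\infty$, then $x^t$ converges almost surely to a zero of $V+\mathbb T$.

*Proof.* Let $\gamma=(4+\delta)/\delta$. Lemma 6 and the bound $Q\le4W$ show that, in every epoch with $K\ge K_1$,
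$$Q\le-\delta W+\gamma(\Delta+\eta^2).$$
The function $\sqrt\Psi$ is $(1+c^K)$-Lipschitz, and $c^{2K}-1\le C/K$. Lemma 5 therefore gives
$$\mathbb E\Psi(x^+)\le\Psi(R^Kx)+C(\zeta\sqrt W+\zeta^2)\le\Psi(x)-\Delta+C(\zeta\sqrt W+\zeta^2).$$
When we combine these bounds with Lemma 1, the dissipation cancels:
$$K\big(\mathbb E\,\mathcal E(x^+)-\mathcal E(x)\big)\le-\delta W+C\gamma(\zeta\sqrt W+\zeta^2)+(\gamma+4K)\eta^2.$$
Now $\zeta\sqrt W+\zeta^2\le3W/\sqrt K+\eta\sqrt W+2\eta^2$. Choose $K_0\ge K_1$ with $3C\gamma/\sqrt{K_0}\le\delta/4$, and use $C\gamma\eta\sqrt W\le\delta W/4+C^2\gamma^2\eta^2/\delta$. This proves (7) with $\kappa=\delta/2$ and with $B$ independent of $K$. Apply Lemma 2. ∎

The region cannot be enlarged, even when every sampled game is monotone.

**Theorem 3 (Almost sure divergence).** Let $\lambda>0$, $\Gamma(\lambda,\rho)>1$ and $\sum_t1/S_t<\infty$. For all large $K$ and every $\alpha>0$, there is an unconstrained two-player zero-sum bilinear game with two equally likely scenarios such that $K\alpha\ell\le\lambda$, $K\alpha\sigma\le\rho$, and $\|x^t\|\to\infty$ almost surely for every $x^0\neq0$. The same conclusion holds with the constraint $K\alpha L\le\theta$, for any $\theta>\sqrt3$.

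*Proof.* The second claim follows from the first by taking $\lambda$ small and $\rho^2=\theta^2-\lambda^2$. For the first, write $\theta^2=\lambda^2+\rho^2$. By (9), $\Gamma\ge4\theta^2/15$ when $\theta\le2$. We can therefore scale $(\lambda,\rho)$ down, by any factor in some open interval, so that $\theta<2$ and still $\Gamma>1$.

Identify $\mathbb R^4$ with the quaternions. Take $\mathbb T=0$ and
$$\alpha\tilde V(x,\xi)=K^{-1}(\lambda\mathbf i+\xi\rho\,\mathbf j)\,x,\qquad\xi=\pm1.$$
These maps are skew and exchange the planes $\mathrm{span}\{1,\mathbf k\}$ and $\mathrm{span}\{\mathbf i,\mathbf j\}$. They are thus pseudogradients of zero-sum bilinear games, with $\tau\ell=\lambda$, $\tau\sigma=\rho$ and $\tau L=\theta$.

We have $x^{t+1}=M_tx^t$, where the quaternion $M_t$ is a polynomial in the inner samples and the batch mean $\bar\xi_t$. For each of the countably many values of $K$ and of these arguments, $|M_t|^2$ is a polynomial in the scale factor that equals $1$ at $0$. Choose the factor outside the roots of these polynomials. Then $M_t$ never vanishes.

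Let $M$ be the multiplier when $\bar\xi_t=0$. To compute it, run an epoch from $x=1$ with $\varepsilon=0$. Then $R^kx=(1-\lambda\mathbf i/K)^k$ and $|\hat w_k|\le c^Kk\lambda/K$. The deviation $\chi_k=w_k-\hat w_k$ satisfies
$$\chi_{k+1}=\big(1-K^{-1}(\lambda\mathbf i+\xi_k\rho\,\mathbf j)\big)\chi_k-K^{-1}\xi_k\rho\,\mathbf j\,\hat w_k .$$
So $|\chi_k|\le c^{2K}\lambda\rho/2\le c^{2K}\theta^2/4$ on every path. Since $M=R^Kx+\chi_K-e_K$, we obtain
$$|M|\ge1-\theta^2/4-\mathcal O(1/K),$$
which is bounded away from zero for large $K$. Lemma 5 also gives $\mathbb E|\chi_k|^2=\mathcal O(1/K)$.

Here $|d_k|=\lambda/K$, $|e_k|=\theta|w_k|/K$ and $\langle\mathbf jw_k,q_k\rangle=-\langle\mathbf j,q_k\rangle=-\langle\mathbf j,\chi_k\rangle$. Summing (5) with $x'=0$ gives
$$|M|^2-1=\frac{\theta^2}{K^2}\sum_k|w_k|^2-\frac{\lambda^2}K+\frac{2\rho}K\sum_k\xi_k\langle\mathbf j,\chi_k\rangle.$$
The last term is a martingale sum with second moment $\mathcal O(K^{-2})$. Moreover, $W\to\int_0^1|e^{-i\lambda s}-1|^2ds=\lambda^2m(\lambda^2)$. Hence
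$$\mathbb E(|M|^2-1)=\frac{\lambda^2}K\big(\Gamma(\lambda,\rho)-1+o(1)\big),\qquad\mathbb E(|M|^2-1)^2=\mathcal O(K^{-2}).$$
The inequality $\log X\ge(X-1)-(X-1)^2/X$ now shows that $\mathbb E\log|M|>0$ for large $K$.

Finally, $\sum_t\mathbb E\bar\xi_t^2<\infty$, so $\bar\xi_t\to0$ almost surely. There are finitely many patterns of inner samples. Continuity in $\bar\xi_t$ and the strong law therefore give $t^{-1}\log\|x^t\|\to\mathbb E\log|M|>0$ almost surely. ∎

### D. Rate and complexity

Fix a zero $x^*$ and $D\ge\|x^0-x^*\|$, and let $\nu^2$ be the variance at $x^*$, as in (8). Define
$$\mathrm{Gap}(z)=\sup\{\langle V(x'),z-x'\rangle+H(z)-H(x'):\ x'\in\operatorname{dom}H,\ \|x'-x^0\|\le D\}.$$
Let $\bar z^T$ be the average of all $q_k$, $1\le k\le K$, over the first $T$ epochs.

**Proposition 1.** Let Assumption 2 hold, let $(\alpha,K)$ be as in Theorem 1(a) or Theorem 2, and let $S_t\equiv S\ge T$.

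(a) With $C'$ depending only on $\alpha L/a_K$, or on the constants in (C1) or (C2),
$$\mathbb E\,\mathrm{Gap}(\bar z^T)\le C'\Big(\frac{D^2}{\tau T}+\frac{\tau\nu^2}S\Big).$$

(b) If $\tau$ is of order $1/L$ and $K\le S=T$, then $\mathcal O(\epsilon^{-2})$ oracle calls give expected gap at most $\epsilon$.

*Proof.* We have $\mathcal E(x^0)\le(1+C\gamma)D^2$ and $(1+8B/S)^T\le e^{8B}$. Iterating (7) and (8) therefore gives
$$\sum_{t<T}\mathbb E\big[W_t/K+\eta_t^2\big]\le C'\big(D^2+\tau^2\nu^2T/S\big).\tag{15}$$
Monotonicity and convexity give
$$\langle V(q_k)+v_k,q_k-x'\rangle\ge\langle V(x'),q_k-x'\rangle+H(q_k)-H(x').$$
Let $Z=\sum_{t,k}(n_k^t+\alpha\varepsilon_t)$. We handle the supremum in the standard way (cf. [8, Lemma 2.4]), using $2\langle Z,x'-x^0\rangle\le\|Z\|^2+D^2$. Summing (5) over all steps yields
$$2\tau T\,\mathrm{Gap}(\bar z^T)\le2D^2+\|Z\|^2+\sum_{t,k}\|e_k^t\|^2-2\sum_{t,k}\langle n_k^t+\alpha\varepsilon_t,q_k^t-x^0\rangle.$$
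The vectors $\tau\varepsilon_t$ and $n_k^t$ are orthogonal in $L^2$, so $\mathbb E\|Z\|^2\le\sum_t\mathbb E[\eta_t^2+4W_t/K]$. By (6), the right side has expectation at most $2D^2+\sum_t\mathbb E[5\eta_t^2+8W_t/K]$. Together with (15), this proves (a). For (b), $T=\mathcal O(1/\epsilon)$ epochs suffice, and they cost $T(S+2K)\le3T^2$ calls. ∎

**Remark 3.** The first term in (a) is attained. On the real line take $H=\iota_{[0,D]}$, $\tilde V\equiv D/(2\tau T)$ and $x^0=D$. This problem satisfies Assumption 1 for every $L$. All iterates stay in $[D/2,D]$, so $\mathrm{Gap}(\bar z^T)\ge D^2/(4\tau T)$.

By Theorem 1, parameters that are stable for all monotone inclusions with constant $L$ have $\tau<\pi/(2L)$. They therefore need at least $LD^2/(2\pi\epsilon)$ snapshots in the worst case, whatever $K$ is. By Theorem 3, the same order applies to long epochs that are stable only for games. For a finite sum of $n_0$ terms with exact snapshots, the cost is thus $\Omega(n_0L/\epsilon)$. In contrast, the pull toward the snapshot in [8] gives $\mathcal O(n_0+\sqrt{n_0}\,L/\epsilon)$.

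## V. Numerical Values of the Thresholds

The tables below evaluate the formulas above. The values $K=10,20,50$ are the epoch lengths tested in [1].

**Table II. Exact threshold for monotone inclusions**

| $K$ | 1 | 2 | 3 | 10 | 20 | 50 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $a_K$ | 1 | 0.577 | 0.414 | 0.144 | 0.0749 | 0.0308 | 0 |
| $Ka_K$ | 1 | 1.155 | 1.243 | 1.438 | 1.499 | 1.540 | $\pi/2$ |

**Table III. Limiting boundary $\Gamma(\lambda,\rho)=1$ for games**

| $\lambda=K\alpha\ell$ | $0^+$ | 0.5 | 1 | 1.5 | 1.8 | 1.8955 |
|---|---|---|---|---|---|---|
| $\rho=K\alpha\sigma$ | $\sqrt3$ | 1.670 | 1.468 | 1.053 | 0.538 | 0 |

The last column of Table III shows that, for long epochs, the example of Section I-B is a worst case among all noise-free monotone games, including nonlinear and constrained ones.

## VI. Conclusion

We determined how far DVRSFBF can run on one snapshot. For monotone inclusions the exact condition is $\alpha L<\tan\frac\pi{2K+2}$. For games the limiting region is $\Gamma(K\alpha\ell,K\alpha\sigma)<1$. These results give almost sure convergence for SGNEPs with shared constraints and reduce the scheme's sample complexity to $\mathcal O(\epsilon^{-2})$.

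The constant $K_0$ in Theorem 2 comes from a compactness argument and is not explicit. The exact threshold for games at a fixed $K\ge2$, and the behavior on the boundary $\Gamma=1$, remain open.
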